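# Sketching Choices with Ties: The Cost of Inferred Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of how a population chooses among $n$ items has exponentially many outcome probabilities, but it can be stored compactly if a small error is allowed. Chierichetti, Kumar, Re, and Tomkins showed that $O(\epsilon^{-2}n^2\log n)$ bits approximate any RUM-with-Ties on every slate to within total variation distance $\epsilon$, and that $\Omega(n^2)$ bits are needed. We determine the optimal number of bits, up to constant factors, for all three of their models of ties.

The answer depends on how users reason. On slates of size at most $k$, RUMs-with-Ties and users who rely on observed preferences (System 1) take $\Theta(\epsilon^{-2}nk\log(en/k))$ bits. Users who also infer preferences from the other items in the slate (System 2) take a factor $\Theta(\log k)$ more. In particular, on unrestricted slates System 2 takes $\Theta(\epsilon^{-2}n^2\log n)$ bits, and sampling users is optimal. The bounds match for all $k$ above a constant and all sufficiently small $\epsilon$ down to any inverse polynomial in $n$. Our sketches answer queries in polynomial time, and can be built in expected polynomial time for each fixed $k$.

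**Keywords:** random utility models, ties, semiorders, sketching

## 1 Introduction

A shopper who compares two similar laptops may be unable to say which is better. A third laptop can settle the matter: if it is clearly worse than the first but not clearly worse than the second, then the first must be the better of the two. A platform that predicts choices has to account both for ties and for inferences of this kind. In this paper, we ask how much memory each of them requires.

**Three models of ties.** Building on the work of Luce [12], Chierichetti, Kumar, Re, and Tomkins [6] describe three models. A *System 1* user picks an item only if it is noticeably better than every other item in the slate. A *System 2* user also draws all valid inferences from the comparisons within the slate. In a *RUM-with-Ties*, each user holds a fixed ranking in which items may share a position. In each model the outcome of a slate is an item or a tie, and a population is a distribution over users.

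The models are identified in part in [6], but inference confined to the slate is more expressive than any fixed ranking (Section 3.2). We therefore treat all three.

**Sketching a population.** Theorem 7 of [6] states that $O(n/\epsilon^2)$ sampled users approximate a RUM-with-Ties on every slate. Writing them down takes $O(\epsilon^{-2}n^2\log n)$ bits, and the same argument applies to Systems 1 and 2. The best lower bound we know of is $\Omega(\epsilon^{-2}n^2)$, which holds already without ties [5]. We close this gap in each model. With $q=k\log(en/k)$, the optimal numbers of bits are as follows (Theorem 1).

| Model | All slates | Slates of size at most $k$ |
|---|---|---|
| RUMs-with-Ties | $\Theta(\epsilon^{-2}n^2)$ | $\Theta(\epsilon^{-2}nq)$ |
| System 1 | $\Theta(\epsilon^{-2}n^2)$ | $\Theta(\epsilon^{-2}nq)$ |
| System 2 | $\Theta(\epsilon^{-2}n^2\log n)$ | $\Theta(\epsilon^{-2}nq\log k)$ |

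Thus ties, even intransitive ones, cost only a constant factor over ordinary random utility models (RUMs), while inference costs a factor $\Theta(\log k)$.

**Why does inference cost more?** When two close items head a slate, a System 2 user separates them precisely when some other item of the slate has its utility in a narrow window. The outcome thus tests whether a set of items meets that window. Such tests can read a whole permutation of $\Theta(k)$ items, which holds $\Theta(\log k)$ bits per item. In Section 5.2 we run them on many users at once to obtain the lower bound.

For the upper bounds, we show that after storing a shared list of slates, each user can be described with $O(1)$ bits per item in System 1 and $O(\log k)$ bits per item in System 2. On every slate, these descriptions give the correct outcome for 99% of the users (Section 4). Combining descriptions of several accuracies then gives the optimal dependence on $\epsilon$ (Section 5.1).

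**Is sampling optimal?** For System 2 on unrestricted slates it is, both in bits and in the number of users. We also show that simulating System 2 by RUMs-with-Ties on an enlarged universe requires $\Omega(n\log n)$ items (Section 6).

The sketches that improve on sampling have two limitations. They are data structures rather than multisets of users, and the time to build them is polynomial in the number of slates. We leave open whether an $O(\epsilon^{-2}n^2)$-bit sketch of a RUM-with-Ties can be built in polynomial time when $k=n$.

## 2 Related work

Semiorders and the preferences that can be inferred from them go back to Luce [12]; see [1] for a thorough treatment. We discuss the work on representation size and the techniques we borrow.

*Sketching choice models.* The bounds $O(\epsilon^{-2}n^2\log n)$ and $\Omega(n^2)$ were proved for RUMs in [7] and extended to RUMs-with-Ties in [6]. Chierichetti et al. [5] obtain the lower bound $\Omega(\epsilon^{-2}nk\log(n/k))$ for RUMs, for $\epsilon>n^{-1/2}$, by reduction from the itemset frequency bound of Liberty et al. [11]. Our way of addressing many users with one slate follows the outline of [11], which combines a shattered set with reconstruction from noisy inner products. The additional factor $\log k$ comes from a new construction specific to System 2.

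*Stable committees.* Jiang, Munagala, and Wang [10] round the stable lotteries of [4] to obtain a small committee such that few voters prefer any one candidate to all its members. Lemma 2 is a version of their theorem, with their proof. We apply it with slates as candidates and user–item pairs as voters.

*Other tools.* Lemma 3 is an algorithmic form of the fact that an acyclic orientation of a hypergraph is determined by its in-degrees [2]. Repeatedly merging nodes into their parents is in the spirit of tree contraction [13]. The telescoping estimator of Section 5.1 is multilevel Monte Carlo [9], and Lemma 7 uses the fourth moment method [3].

## 3 Preliminaries

**Slates.** Logarithms are in base 2. For $2\le k\le n$, let $\mathcal F_k$ be the family of non-empty subsets of $[n]$ of size at most $k$, called *slates*, and let
$$q=k\log(en/k).$$
Then $|\mathcal F_k|\le 2^q$ and $k\le q$. A slate is named by its index in $\mathcal F_k$, which takes $\lceil q\rceil$ bits and can be converted to and from the slate in polynomial time.

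**Populations.** On a slate $S$, a user produces an *outcome* in $S\cup\{\perp\}$, where $\perp$ denotes a tie. A *population* $D$ is a distribution over users, and $D_S$ is the distribution of the outcome of $S$. We write $|D_S-D'_S|_{\rm tv}=\max_A|D_S(A)-D'_S(A)|$.

A *bucket order* is an ordered partition of $[n]$. Its outcome on $S$ is the highest item of $S$ if this item is unique, and $\perp$ otherwise. A *RUM-with-Ties* is a population of bucket orders, and a *RUM* is a population of total orders.

### 3.1 System 1 and System 2 users

We follow Definitions 1 and 2 of [6], scaling utilities so that the just noticeable difference is $1$. A user has utilities $U\in\mathbb R^n$. Given a slate $S$, the user sees the digraph $G_1[S]$ on $S$ with an arc $i\to j$ whenever $U_i>U_j+1$.

**Definition 1 (System 1).** The outcome of $S$ is $i$ if $i$ has an arc to every other item of $S$. If there is no such item, the outcome is $\perp$.

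A System 2 user chooses $i$ if $G_1[S]$ proves that $U_i>U_j$ for every other $j\in S$. Let the *score* $s_i$ be the out-degree of $i$ minus its in-degree in $G_1[S]$. By [6, Theorem 4] (see also [1]), $U_i>U_j$ can be proved from $G_1[S]$ if and only if $s_i>s_j$. This gives the following form of the definition.

**Definition 2 (System 2).** The outcome of $S$ is the item of highest score if this item is unique, and $\perp$ otherwise.

If we give the buckets of a bucket order increasing even utilities, both systems reproduce its outcomes. Hence RUMs-with-Ties are a special case of each system.

**Lemma 1.** *A System 2 user can choose only an item of strictly highest utility in $S$. If $a,b\in S$ satisfy $U_a>U_b\ge U_j$ for all $j\in S\setminus\{a\}$, then the user chooses $a$ if and only if some $c\in S$ has $U_c\in[U_b-1,\,U_a-1)$.*

*Proof.* The score is a non-decreasing function of the utility. This gives the first claim, and shows that $a$ is chosen if and only if $s_a>s_b$. Every out-neighbor of $b$ is an out-neighbor of $a$, and the remaining out-neighbors of $a$ are exactly the items in the stated window. The item $a$ has no in-neighbor. The only possible in-neighbor of $b$ is $a$, and in that case $b$ itself lies in the window. So $s_a>s_b$ exactly when the window contains an item of $S$. ∎

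### 3.2 System 2 vs RUMs-with-Ties

Theorem 2 of [6] equates System 2 with RUMs-with-Ties. This is valid if the user draws inferences once, from the graph on all of $[n]$. It fails if the user sees only the slate, as in Definition 2 of [6].

For example, take a single user with utilities $(0,\,0.6,\,1.2)$. In both systems the slates $\{1,2\}$ and $\{2,3\}$ are tied, and $\{1,3\}$ is not. A bucket order that ties the first two pairs also ties the third. So a RUM-with-Ties that has error at most $d$ on these slates satisfies $1-2d\le d$, that is, $d\ge1/3$.

Throughout, System 2 means inference within the slate. Inference over the whole universe is covered by our bounds for RUMs-with-Ties.

### 3.3 Sketches

**Definition 3.** A *$(k,\epsilon)$-sketch of $B$ bits* for a model is a decoder, fixed in advance, with the following property. For each population $D$ of the model there is a $B$-bit string from which the decoder returns, for every $S\in\mathcal F_k$, a distribution $\widetilde D_S$ with $|D_S-\widetilde D_S|_{\rm tv}\le\epsilon$.

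We can now state our main result.

**Theorem 1.** *Let $\lambda=1$ for RUMs-with-Ties and for System 1, and let $\lambda=\log k$ for System 2.*

*(i) For all $2\le k\le n$ and $0<\epsilon<1$, each of the three models has a $(k,\epsilon)$-sketch of $O(\epsilon^{-2}nq\lambda)$ bits, whose decoder runs in time $\mathrm{poly}(n,1/\epsilon)$. With probability at least $1-\beta$, a valid string can be built from $O(\epsilon^{-2}(q+\log\beta^{-1}))$ sampled users, in expected time $\mathrm{poly}(n,|\mathcal F_k|,1/\epsilon,\log\beta^{-1})$.*

*(ii) For each $\gamma>0$ there are $k_0,\epsilon_0,c>0$ such that, whenever $k_0\le k\le n$ and $n^{-\gamma}\le\epsilon\le\epsilon_0$, every $(k,\epsilon)$-sketch for any of the three models has at least $c\,\epsilon^{-2}nq\lambda$ bits. This holds even if the decoder need only estimate each single probability $D_S(i)$ to within $\epsilon$.*

## 4 Compressing users

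In this section we compress a finite list of users so that, on every slate, most of them keep their outcome. We first work with total orders on abstract tokens, and return to ties in Section 4.3.

### 4.1 Committees and win counts

Let $X$ be a finite non-empty set of candidates and $W$ a finite set of voters. Each voter $w$ assigns to each $x\in X$ a cost $\rho_w(x)$ from a totally ordered set. For a list $Q$ of candidates, let $\rho_w(Q)=\min_{x\in Q}\rho_w(x)$, with $\rho_w(\varnothing)=\infty$.

**Lemma 2 ([10]).** *For each $\theta>0$ there is a list $Q$ of at most $48|W|/\theta$ candidates such that, for each $x\in X$, at most $\theta$ voters have $\rho_w(x)<\rho_w(Q)$. It can be found in time $\mathrm{poly}(|X|,|W|,|W|/\theta)$.*

*Proof.* We use induction on $|W|$. If $|W|\le\theta$, take the empty list. Otherwise let $K=\lfloor16|W|/\theta\rfloor$, and let $g(x,Q)$ be the fraction of voters with $\rho_w(x)<\rho_w(Q)$.

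Let $y$ be any distribution on $X$. If $x$ and the $K$ entries of $Q$ are drawn independently from $y$, then $\mathbb E\,g(x,Q)\le1/(K+1)$ by symmetry. Fixing the entries one at a time by conditional expectations, we find a list $Q$ of length $K$ with $\mathbb E_{x\sim y}\,g(x,Q)\le1/(K+1)$.

Run multiplicative weights on $X$ against these responses. Its average regret after $T$ rounds is $O(\sqrt{\log(2|X|)/T})$ [8]. So for some $T=O(K^2\log(2|X|))$ we obtain lists $Q_1,\dots,Q_T$ with
$$\frac1T\sum_{\tau=1}^T g(x,Q_\tau)\le\frac2{K+1}\qquad\text{for all }x\in X.$$

Call $w$ *content* with $Q_\tau$ if $\rho_w(Q_{\tau'})\ge\rho_w(Q_\tau)$ for at least half of the indices $\tau'$. Each voter is content with at least half of the lists, so at least half of the voters are content with some one list $Q_\tau$. If such a voter has $\rho_w(x)<\rho_w(Q_\tau)$, then the same inequality holds for at least half of the $T$ lists. For each $x$, the number of these voters is therefore at most $4|W|/(K+1)\le\theta/4$.

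Apply the induction hypothesis to the voters who are not content with $Q_\tau$, with parameter $3\theta/4$. This gives a list of length at most $48(|W|/2)/(3\theta/4)=32|W|/\theta$. Its concatenation with $Q_\tau$ is the required list. ∎

The next lemma lets us record many winners at once. The *winner* of a non-empty set under a total order is its highest element.

**Lemma 3.** *Let $T_1,\dots,T_N$ be known non-empty subsets of a set that carries an unknown total order. Given the number $z_v$ of sets won by each element $v$, the winners of all the sets can be found in polynomial time.*

*Proof.* Look for an element $v$ such that $z_v>0$ and $z_v$ equals the number of sets containing $v$. The highest element of $\bigcup_iT_i$ has this property. Any element with this property wins every set that contains it. Record these winners, delete these sets, set $z_v=0$, and repeat. ∎

### 4.2 Algorithm

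Consider $t$ users, each with a total order on a set $V$ of $m$ tokens. For each user $u$ and each slate $S\in\mathcal F_k$, we are given at most $b$ non-empty subsets of $V$, called the *contests of $u$ at $S$*. They may depend on $u$ arbitrarily.

**Theorem 2.** *For each $0<\eta\le1$ there is a list of $O(m/\eta)$ slates, the dictionary, and for each user a codeword of $O(m\log(2b/\eta))$ bits, with the following properties.*

*(i) A total order on $V$ is decoded, in time $\mathrm{poly}(m,b,1/\eta)$, from the codeword of $u$ and the contests of $u$ at the slates of the dictionary.*

*(ii) For each $S\in\mathcal F_k$ and all but at most $\eta t$ users, the decoded order and the true order have the same winner in every contest at $S$.*

*The encoding takes time $\mathrm{poly}(t,m,b,|\mathcal F_k|,1/\eta)$.*

The algorithm repeatedly merges half of each user's tokens into higher tokens. Add a dummy token $\top$ above all the others. The tokens other than $\top$ that a user has not yet deleted are *live*. For $j=0,1,\dots$, let
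$$m_j=\lfloor m/2^j\rfloor,\qquad \eta_j=\frac\eta4\left(\frac34\right)^j.$$
We run round $j$ as long as $m_j\ge1$. At its start, each user has at most $m_j$ live tokens.

For a user $u$, a live token $i$, and a slate $S$, consider the current contests of $u$ at $S$ that contain $i$ and are not won by $i$. Let $\rho_{u,i}(S)$ be the lowest of their winners in the true order of $u$, or $\top$ if there is no such contest. This token is always above $i$.

**Algorithm 1** Round $j$ of the compression.

1. Apply Lemma 2 with candidates $\mathcal F_k$, voters $(u,i)$ for all live tokens $i$ of all users $u$, costs $\rho_{u,i}$, and $\theta=\eta_jt$. Pad the resulting list $Q_j$ with arbitrary slates to length $\lfloor48m_j/\eta_j\rfloor$, and append it to the dictionary.
2. For each user $u$, do the following.
   - (a) Give each live token $i$ the parent $p(i)=\min_{S\in Q_j}\rho_{u,i}(S)$. This defines a tree rooted at $\top$.
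   - (b) For $\top$ and for each live token, append two numbers to the codeword: how many contests it wins at the slates of $Q_j$, and how many children it has.
   - (c) Split the live tokens by the parity of their depth. Let $Z$ be the larger class, or the odd class if the sizes are equal.
   - (d) Let $\phi(i)=p(i)$ for $i\in Z$, and $\phi(i)=i$ otherwise. Replace each contest $T$, at every slate, by $\phi(T)$. Delete the tokens of $Z$.

The parent of a token of $Z$ is not in $Z$, so the new contests contain only remaining tokens. At most $\lfloor m_j/2\rfloor=m_{j+1}$ tokens stay live, and after the last round only $\top$ remains.

*Proof of Theorem 2.* **Size.** The dictionary has at most $\sum_j48m_j/\eta_j\le192(m/\eta)\sum_j(2/3)^j=O(m/\eta)$ slates.

In step 2(b), there are at most $m_j+1$ numbers of each kind. The win counts sum to at most $48bm_j/\eta_j$, and the child counts sum to at most $m_j$. Write each number $z$ in a self-delimiting code of at most $2\log(z+1)+1$ bits. By concavity, round $j$ adds
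$$O\big(m_j\log(2b/\eta_j)\big)=O\big(m2^{-j}(j+\log(2b/\eta))\big)$$
bits to the codeword. The sum over $j$ is $O(m\log(2b/\eta))$.

**Decoding.** Suppose that the maps $\phi$ of the earlier rounds have been recovered. Then the decoder knows the live tokens and the current contests at the slates of $Q_j$. By Lemma 3, the win counts determine the winners of these contests.

For each live token $i$, the decoder now knows the set $N_i$ consisting of $\top$ and of the winners, other than $i$, of those contests that contain $i$. The parent $p(i)$ is the lowest element of $N_i$. So the child counts are the win counts of the sets $N_i$ under the reversed order, and a second use of Lemma 3 recovers $p$. This determines $Z$ and $\phi$.

After the last round, the decoder starts from the order on $\{\top\}$ and undoes the rounds, from last to first. To undo a round, it replaces each token $v$ by a consecutive block: first $v$, and below it the children of $v$ that lie in $Z$, in order of their names. Finally it drops $\top$.

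**Correctness.** Call $S$ *bad* for $u$ in round $j$ if $\rho_{u,i}(S)<p(i)$ for some live token $i$. By Lemma 2, each slate is bad for at most $\eta_jt$ users in round $j$, and $\sum_j\eta_j\le\eta$.

Suppose that $S$ is never bad for $u$. We show, by backward induction on the rounds, that the decoded order gives the true winner of every current contest at $S$. This is trivial when only $\top$ remains. Consider a contest $T$ at the start of some round, with true winner $w$. For each $i\in T\setminus\{w\}$ we have, in the true order,
$$\phi(i)\le p(i)\le\rho_{u,i}(S)\le w\le\phi(w).$$
Thus $\phi(w)$ is the true winner of $\phi(T)$, and by induction it is also the decoded winner. So the decoded winner of $T$ lies in the block of $\phi(w)$.

If $w\notin Z$, then $w$ heads this block. If $w\in Z$, then $\phi(w)>w\ge\phi(i)$ for every other $i\in T$, so $w$ is the only member of $T$ in the block. In both cases the decoded winner is $w$.

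The running times follow from Lemmas 2 and 3. ∎

### 4.3 From orders to choices

An *$\eta$-code* for a list of $t$ users consists of a shared dictionary and one codeword per user. Together, the dictionary and a codeword predict an outcome in $S\cup\{\perp\}$ for each $S\in\mathcal F_k$. We require that on each slate at most $\eta t$ of the predictions are wrong.

**Lemma 4.** *For each $0<\eta\le1$, every list of users has an $\eta$-code with a dictionary of $O(nq/\eta)$ bits. The codewords have $O(n\log(2/\eta))$ bits in System 1, and $O(n\log(2k/\eta))$ bits in System 2. A prediction takes time $\mathrm{poly}(n,1/\eta)$.*

*Proof.* Give each item $i$ two tokens: $i^+$ with value $U_i$, and $i^-$ with value $U_i-1$. Order the $2n$ tokens by value. Among equal values, put plus tokens above minus tokens, and then order by index. The arc $i\to j$ is present if and only if $i^-$ is above $j^+$.

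For System 1, apply Theorem 2 twice, each time with $b=1$ and error $\eta/2$. The first contest at $S$ is $\{i^+:i\in S\}$. Let $a=a_u(S)$ be the item whose token wins it in the first *decoded* order of $u$. The second contest at $S$ is
$$\{a^-\}\cup\{j^+:j\in S\setminus\{a\}\}.$$
The decoder can compute this contest for any slate from the first dictionary and codeword, so it can decode the second order. It predicts $a$ if $a^-$ wins the second contest in the second decoded order, and $\perp$ otherwise. If both decoded winners are correct, then $a$ has the highest utility in $S$, and the prediction agrees with Definition 1.

For System 2, apply Theorem 2 once with $b=k^2$. The contests at $S$ are the pairs $\{i^-,j^+\}$ for distinct $i,j\in S$. Their winners determine $G_1[S]$, and the decoder applies Definition 2 to the decoded graph. ∎

## 5 Sketching populations

We now prove the two parts of Theorem 1.

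### 5.1 Upper bound

Storing $O(q/\epsilon^2)$ users with an $\epsilon$-code would lose a factor of up to $\log(1/\epsilon)$. We avoid this loss by storing many users coarsely and only a few finely.

**Lemma 5.** *Suppose that every list of users of some model has, for each $0<\eta\le1$, an $\eta$-code with a dictionary of $O(mq/\eta)$ bits and codewords of $O(m\log(2b/\eta))$ bits. Then the model has a $(k,\epsilon)$-sketch of $O(\epsilon^{-2}mq\log(2b))$ bits.*

*Proof.* A *test* is a pair $(S,A)$ with $S\in\mathcal F_k$ and $A\subseteq S\cup\{\perp\}$. There are at most $2^{2q+1}$ tests. Draw a list $\Omega$ of $O(\epsilon^{-2}(q+\log\beta^{-1}))$ users from $D$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, for every test the fraction of $\Omega$ whose outcome on $S$ lies in $A$ is within $\epsilon/2$ of $D_S(A)$. Assume that this happens.

Let $L=\lceil\log(4/\epsilon)\rceil$. For each $\ell\in[L]$, build a $2^{-\ell}$-code for $\Omega$, and let $c^\ell_u(S)$ be its prediction for user $u$. Set $c^0_u(S)=\perp$, and define
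$$Y^\ell_u(S,A)=\mathbf 1[c_u^\ell(S)\in A]-\mathbf 1[c_u^{\ell-1}(S)\in A].$$
For $u$ uniform in $\Omega$, this variable lies in $[-1,1]$ and is non-zero with probability at most $3\cdot2^{-\ell}$.

Let $\epsilon_\ell=2^{-\ell/4}\epsilon/24$. Then $\sum_\ell\epsilon_\ell\le\epsilon/4$, and $\epsilon_\ell\le2^{-\ell}$ for $\ell\le L$. Draw a list $\Omega_\ell$ of
$$t_\ell=\left\lceil8(2q+3)\,2^{-\ell}\epsilon_\ell^{-2}\right\rceil=O\big(2^{-\ell/2}q\,\epsilon^{-2}\big)$$
independent uniform users from $\Omega$. By Bernstein's inequality, the averages of $Y^\ell_u(S,A)$ over $\Omega_\ell$ and over $\Omega$ differ by more than $\epsilon_\ell$ with probability at most
$$2\exp\left(-\frac{t_\ell\,\epsilon_\ell^2}{6\cdot2^{-\ell}+4\epsilon_\ell/3}\right)\le2e^{-2q-3}.$$
So with probability more than $1/2$ no test has such a deviation. We redraw $\Omega_\ell$ until this holds. For each slate, checking all sets $A$ amounts to computing one $\ell_1$-distance.

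The sketch stores the $L$ dictionaries and, for each user in $\Omega_\ell$, the codewords of levels $\ell$ and $\ell-1$ (level $0$ needs none). Its size is
$$\sum_{\ell=1}^LO\big(mq2^\ell\big)+\sum_{\ell=1}^Lt_\ell\cdot O\big(m(\ell+\log(2b))\big)=O\big(\epsilon^{-2}mq\log(2b)\big).$$

Given $S$, the decoder computes the signed measure
$$\nu(A)=\mathbf 1[\perp\in A]+\sum_{\ell=1}^L\frac1{t_\ell}\sum_{u\in\Omega_\ell}Y_u^\ell(S,A),$$
which has total mass $1$. If each $\Omega_\ell$ were replaced by $\Omega$, the sum would telescope to the fraction of $\Omega$ with $c_u^L(S)\in A$. Hence, for every $A$,
$$|\nu(A)-D_S(A)|\le\sum_\ell\epsilon_\ell+2^{-L}+\frac\epsilon2\le\epsilon.$$

Let $P$ be the set of outcomes of positive mass, so that $\nu(P)\ge1$. The decoder returns $\widetilde D_S(A)=\nu(A\cap P)/\nu(P)$. For every $A$ we have $\widetilde D_S(A)\le\nu(A\cap P)\le D_S(A)+\epsilon$, and so $|D_S-\widetilde D_S|_{\rm tv}\le\epsilon$. ∎

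*Proof of Theorem 1(i).* Combine Lemmas 4 and 5, with $m=2n$. Take $b=1$ for System 1, which includes RUMs-with-Ties, and $b=k^2$ for System 2. The running times follow from Theorem 2, since each list $\Omega_\ell$ is drawn at most twice in expectation. ∎

### 5.2 Lower bound

We hide a table of bits in a population, with one row per user and one column per *probe*. A probe is a partial slate that makes each user reveal one bit. Adding further items, called *selectors*, restricts the probe to a chosen set of users.

Fix $\gamma>0$, and let
$$r=\lceil16\gamma\rceil,\qquad k_0=64r^2,\qquad\epsilon_0=6^{-r}/80.$$
Assume that $k_0\le k\le n$ and $n^{-\gamma}\le\epsilon\le\epsilon_0$. The asymptotic notation in this subsection hides constants that depend on $\gamma$.

**Users.** Let $w$ be the largest power of two such that
$$80\cdot4^r\epsilon\,w^{r/2}\le1,\tag{1}$$
and let $M=w^r$. Then $w\ge2$, $M=\Omega(\epsilon^{-2})$, and $w\le\epsilon^{-2/r}\le n^{1/8}$. Also let $h=\lfloor k/16\rfloor$ and $a=\lfloor\log(n/(4h))\rfloor$, so that $a\ge2$ and $ha=\Omega(q)$.

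The users are the pairs $(g,y)$, where $g\in[h]\times[a]$ is the user's *cohort* and $y\in[w]^r$. The population is uniform on these
$$t=haM=\Omega(q/\epsilon^2)$$
users.

**Selectors.** A selector has utility $3$ for the users that it *distracts*, and utility $-2$ for all others. There are two kinds.

- For each $\alpha\in[h]$ and $x\in\{0,1\}^a$, the selector $(\alpha,x)$ distracts the users of each cohort $(\alpha,i)$ with $x_i=0$. There are $h2^a\le n/4$ of these selectors.
- Let $\Sigma$ be a 4-wise independent family of $w^4$ functions $[w]\to\{\pm1\}$. Such a family is given by one bit of the values of the polynomials of degree at most 3 over the field of size $w$. For each $e\in[r]$, $\sigma\in\Sigma$, and $\theta\in\{\pm1\}$, the selector $(e,\sigma,\theta)$ distracts the users with $\sigma(y_e)\ne\theta$. There are $2rw^4\le2r\sqrt n\le n/4$ of these selectors.

Given a set $I$ of cohorts, functions $\sigma_1,\dots,\sigma_r\in\Sigma$, and signs $\theta_1,\dots,\theta_r$, we can pick $h+r$ selectors so that the undistracted users are exactly
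$$\{(g,y):\ g\in I\text{ and }\sigma_e(y_e)=\theta_e\text{ for all }e\in[r]\}.\tag{2}$$
Namely, for each $\alpha$ we pick $(\alpha,x)$ with $x_i=1$ if and only if $(\alpha,i)\in I$, and for each $e$ we pick $(e,\sigma_e,\theta_e)$.

**Probes.** Let $K=2^s$ be the largest power of two not exceeding $k/8$, so that $s\ge\frac13\log k$. We use *ladder* items $\ell_0,\dots,\ell_K$, where $\ell_p$ has utility $1+p/(2K)$ for every user. We also use $R=\lfloor n/(4K)\rfloor$ *batches*, each of $K$ items labeled by $\{0,1\}^s$. Note that $n/8\le RK\le n/4$. Altogether we use at most $n/8+1+3n/4\le n$ items, and the remaining items play no role.

For each user and each batch, choose an arbitrary bijection $\pi:[K]\to\{0,1\}^s$. For that user, the item of the batch with label $\pi(p)$ has utility $(2p-1)/(4K)$.

A probe $d$ consists of a batch, a position $p\in[K]$, and an index $i\in[s]$. Its *target* is $\ell_p$. Its item set $P_d$ contains $\ell_{p-1}$, $\ell_p$, and the $K/2$ items of the batch whose label has $i$th bit $1$. Let $z(u,d)$ be the $i$th bit of $\pi(p)$, where $\pi$ is the bijection of user $u$ for that batch.

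**Lemma 6.** *Let $T$ be a set of selectors. A System 2 user $u$ chooses the target of $d$ from $P_d\cup T$ if and only if $z(u,d)=1$ and no selector in $T$ distracts $u$.*

*Proof.* A distracting selector has higher utility than the target, so by Lemma 1 the target is not chosen in its presence. Otherwise, $\ell_p$ and $\ell_{p-1}$ are the two highest items of the slate. By Lemma 1, $\ell_p$ is chosen if and only if the slate has an item with utility in $[\frac{p-1}{2K},\frac p{2K})$. No ladder item or selector lies in this window. The only item of the batch that lies in it is the one labeled $\pi(p)$, and this item belongs to $P_d$ if and only if $z(u,d)=1$. ∎

With $h+r$ selectors, the slate has $2+K/2+h+r\le k$ items, so it belongs to $\mathcal F_k$.

The table $z$ has
$$N=tRKs=\Omega(\epsilon^{-2}nq\log k)$$
entries, and it determines all the bijections. Since $K!\ge K^{K/2}$, the number of tables that arise is $(K!)^{tR}\ge2^{N/2}$. To tell these tables apart we need one estimate.

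**Lemma 7.** *Let $\Delta:[w]^r\to\{0,\pm1\}$, and let $F=\sum_y\Delta(y)\prod_e\sigma_e(y_e)$, where $\sigma_1,\dots,\sigma_r$ are independent and uniform in $\Sigma$. Then $\mathbb E|F|\ge3^{-r/2}M^{-1/2}\|\Delta\|_1$.*

*Proof.* Pairwise independence gives $\mathbb EF^2=\|\Delta\|_2^2$. We show by induction on $r$ that $\mathbb EF^4\le3^r\|\Delta\|_2^4$; the case $r=0$ is trivial. Write $F=\sum_{j\in[w]}\sigma_r(j)F_j$, where the $F_j$ do not depend on $\sigma_r$. By 4-wise independence, Minkowski's inequality, and the induction hypothesis,
$$\mathbb EF^4\le3\,\mathbb E\Big(\sum_jF_j^2\Big)^2\le3\Big(\sum_j(\mathbb EF_j^4)^{1/2}\Big)^2\le3^r\|\Delta\|_2^4.$$
For $\Delta\neq0$, Hölder's inequality now gives $\mathbb E|F|\ge(\mathbb EF^2)^{3/2}/(\mathbb EF^4)^{1/2}\ge3^{-r/2}\|\Delta\|_2$. Finally, $\|\Delta\|_2\ge M^{-1/2}\|\Delta\|_1$. ∎

*Proof of Theorem 1(ii).* We begin with System 2. A Hamming ball of radius $N/20$ contains at most $2^{0.29N}$ tables. So we can greedily pick at least $2^{N/5}$ of the tables that arise, at pairwise distance at least $N/20$. We claim that no two of their populations can be represented by the same string. The sketch then has at least $N/5$ bits, as required.

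Suppose that two of these tables, $z$ and $z'$, share a string, and let $\Delta=z-z'$. The two populations then choose any given item from any given slate with probabilities that differ by at most $2\epsilon$. By Lemma 6 and (2), for every probe $d$ and all $I$, $\sigma$, and $\theta$,
$$\Big|\sum_{g\in I}\ \sum_{y:\ \sigma_e(y_e)=\theta_e\ \forall e}\Delta(g,y,d)\Big|\le2\epsilon t.$$
Let $F_{g,d}(\sigma)=\sum_y\Delta(g,y,d)\prod_e\sigma_e(y_e)$. Multiplying the sum above by $\prod_e\theta_e$ and adding over the $2^r$ sign vectors gives
$$\Big|\sum_{g\in I}F_{g,d}(\sigma)\Big|\le2^{r+1}\epsilon t.$$
Take $I$ to be the cohorts with $F_{g,d}(\sigma)>0$, and then the remaining cohorts. This yields
$$\sum_g|F_{g,d}(\sigma)|\le2^{r+2}\epsilon t.$$
Now average over $\sigma$, apply Lemma 7, and add over the $N/t$ probes:
$$3^{-r/2}M^{-1/2}\cdot\frac N{20}\le2^{r+2}\epsilon N.$$
That is, $80(2\sqrt3)^r\epsilon\sqrt M\ge1$. Since $2\sqrt3<4$, this contradicts (1).

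For the other two models it suffices to treat RUMs. Keep the users and the selectors. Replace the ladder and the batches by a single target of utility $1$ and $\lfloor n/4\rfloor$ further items, one per probe. The item of probe $d$ has utility $0$ for user $u$ if $z(u,d)=1$, and utility $2$ otherwise. The set $P_d$ consists of this item and the target. Each user ranks the items by utility, breaking equalities by index, and chooses the highest item of the slate.

The conclusion of Lemma 6 holds for these users, and all $2^N$ tables arise, where now $N=t\lfloor n/4\rfloor=\Omega(\epsilon^{-2}nq)$. The rest of the argument is unchanged. ∎

## 6 The power of inferred preferences

We draw two consequences of Theorem 1 for unrestricted slates, that is, for $k=n$.

### 6.1 Sampling is optimal for System 2

The order on the $2n$ tokens in Lemma 4 determines all outcomes of a System 2 user, and it takes $O(n\log n)$ bits to write. So the sampling algorithm of [6, Theorem 7], applied to System 2, yields a sketch of $O(\epsilon^{-2}n^2\log n)$ bits in polynomial time.

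**Corollary 1.** *Fix $\gamma>0$, and let $n\ge k_0$ and $n^{-\gamma}\le\epsilon\le\epsilon_0$. Sampling gives an $(n,\epsilon)$-sketch for System 2 of optimal size, up to a constant factor. Moreover, there is a System 2 population that cannot be approximated to within $\epsilon$ on every slate by the uniform distribution on $o(n/\epsilon^2)$ System 2 users.*

*Proof.* The first claim is Theorem 1(ii). If every population had such an approximation with at most $t$ users, then System 2 would have a sketch of $O(tn\log n)$ bits. Theorem 1(ii) then gives $t=\Omega(n/\epsilon^2)$. ∎

### 6.2 System 2 vs augmented RUMs-with-Ties

Section 5.1 of [6] shows that one extra "no-choice" item does not let a RUM imitate ties. We can ask more generally how many extra items a RUM-with-Ties needs in order to imitate inference.

An *augmentation with $m$ items* assigns to each slate $S\subseteq[n]$ a slate $S^*\subseteq[m]$ and a map $f_S:S^*\cup\{\perp\}\to S\cup\{\perp\}$. A RUM-with-Ties on $[m]$ then answers $S$ by applying $f_S$ to its outcome on $S^*$.

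**Corollary 2.** *There is an absolute constant $\epsilon_1>0$ with the following property. Suppose that, under some fixed augmentation with $m$ items, every System 2 population on $[n]$ is approximated to within $\epsilon_1$ on every slate by some RUM-with-Ties on $[m]$. Then $m=\Omega(n\log n)$.*

*Proof.* Let $\epsilon_1=\epsilon_0/2$, with $\epsilon_0$ taken for $\gamma=1$, and let $n$ be large. Apply the System 1 construction of Lemma 4 on $2m$ tokens, forming the contests at $S$ from $S^*$ and passing the prediction through $f_S$. A slate of the dictionary is still named with $O(n)$ bits. By Lemma 5, the augmented model has an $(n,\epsilon_1)$-sketch of $O(mn)$ bits. This is an $(n,\epsilon_0)$-sketch for System 2, so $mn=\Omega(n^2\log n)$ by Theorem 1(ii). ∎
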